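# Optimal numbers of Markov chains and samples for simulating Winnow at a given margin

Claude

*Autonomous unpublished manuscript*

**Abstract** Markov chain Monte Carlo methods can simulate Winnow when it has exponentially many inputs. Tao and Scott showed that if the weighted sum differs from the threshold by a factor $e^{\gamma}$, then $\gamma$ of the roughly $m\ln\alpha$ chains can be skipped, where $m$ is the number of mistakes and $\alpha$ is the learning rate. We show that $O(\min\{\sqrt\Lambda,(\Lambda/\gamma)^{2/3}\})$ chains and $O(\Lambda/\gamma^2+(\Lambda/\gamma)^{2/3})$ samples in total suffice, apart from an additive logarithmic term. Here $\Lambda=n\ln(1+m\ln\alpha/n)\le m\ln\alpha$, and $n$ is the number of specified attributes. We prove matching lower bounds for algorithms that see only the weights of sampled terms, and we determine how many chains can be saved by drawing extra samples. We also show that adaptivity gives a polynomial saving at large margins, in contrast to the known results for accurate estimation.

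**Keywords** Winnow · Markov chain Monte Carlo · Partition function · Sample complexity

## 1 Introduction

Tao and Scott (2008) sped up the Markov chain Monte Carlo (MCMC) simulation of Winnow due to Chawla et al. (2004). Their starting point was that a prediction depends only on whether the weighted sum $W$ reaches the threshold $\theta$. The work should therefore decrease as the *margin* $\gamma=|\ln(W/\theta)|$ grows. Their main theorem confirms this, but the guaranteed saving is only $\gamma$ chains. Later work found optimal ways to estimate sums like $W$ to small relative error. Those bounds do not improve further once the margin exceeds a constant.

We determine how the cost depends on the margin. With $\Lambda$ as in the abstract and $b\ge0$, let
$$
S_\gamma=\frac{\Lambda}{\gamma^2}+\Big(\frac{\Lambda}{\gamma}\Big)^{2/3},
\qquad
K_{\gamma,b}=\min\Big\{\Big(\frac{\Lambda}{\gamma}\Big)^{2/3},\ \sqrt{\frac{\Lambda}{1+b}}\Big\}.
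$$
Our main result (Theorems 5 and 10) is that $\Theta(S_\gamma)$ samples are necessary and sufficient, and that with $\Theta(e^bS_\gamma)$ samples the optimal number of chains is $\Theta(K_{\gamma,b})$. This holds whenever $K_{\gamma,b}$ is at least logarithmic and the number of samples is not exponential in $n$. A version that is not told the margin loses only an iterated logarithm.

For example, let $\alpha$ be fixed, $m=\Theta(n)$ and $\gamma=\sqrt n$. Tao and Scott's bound is $\Theta(n)$ chains. Known annealing bounds give about $\sqrt n$ chains and $n$ samples. We use $O(n^{1/3})$ samples altogether, and this is optimal.

Sect. 2 reviews related work. Sect. 3 recalls Tao and Scott's solution and presents ours, and Sect. 4 proves the lower bounds. Sect. 5 treats non-adaptive algorithms and general Gibbs distributions, and Sect. 6 concludes.

## 2 Related work

### 2.1 Learning DNF formulas with Winnow

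Winnow (Littlestone 1988) learns DNF formulas by keeping one weight, initially 1, for every term. It predicts 1 when the terms satisfied by the example have total weight at least $\theta$. After a mistake it multiplies these weights by $\alpha>1$ (a promotion) or divides them by $\alpha$ (a demotion). Khardon et al. (2005) showed that exact simulation is #P-hard.

We fix one trial and omit its index. If the example has $n$ specified attributes, the terms it satisfies can be identified with $\Omega=\{0,1\}^n$. After $u$ promotions and $v$ demotions, with $m=u+v\ge1$, term $P$ has weight $\alpha^{\varpi(P)}$ for a function $\varpi:\Omega\to\{-v,\dots,u\}$. We write $W(\alpha')=\sum_P(\alpha')^{\varpi(P)}$ and $W=W(\alpha)$.

### 2.2 Markov chain Monte Carlo for partition functions

The sum $W$ is a Gibbs partition function, and each chain corresponds to one temperature. In the general problem, $q$ bounds the logarithm of the partition ratio and $\bar h$ bounds the mean energy. Following Štefankovič et al. (2009) and Huber (2015), Kolmogorov (2018) and Harris and Kolmogorov (2024) obtained relative error $\varepsilon<1$ from $O(q\varepsilon^{-2}\log\bar h)$ samples. Harris et al. (2026) reduced the adaptivity. Guo et al. (2026) removed it and proved a lower bound of $\Omega(\min\{q\log\bar h,q^2\}\varepsilon^{-2})$ for $\varepsilon<1/4$. For $\gamma<1$, our term $\Lambda/\gamma^2$ is the counterpart of this rate, and we do not claim it as new.

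Štefankovič et al. also showed that about $\sqrt q$ temperatures suffice, and Arunachalam et al. (2022) sharpened the logarithmic factors. The square-root lower bound of Štefankovič et al. applies to schedules whose ratio estimators have bounded relative variance. For a given collection of distributions, the cost of poor overlap was studied by Chatterjee and Diaconis (2018) and Micaletto (2026). Our lower bound on chains allows any estimator and any adaptive choice of temperatures. Our upper bound falls below the square root when $\gamma\gg\Lambda^{1/4}$.

### 2.3 Integration and unbiased estimation

We borrow several tools. Thermodynamic integration writes $\ln W$ as the integral of a monotone function, and sampling at random temperatures makes the estimate unbiased (Gelman and Meng 1998; Rischard et al. 2018). Novak (1992) showed that $N$ *exact* evaluations of a bounded monotone function give integration error of order $N^{-3/2}$, and that this needs both adaptivity and randomness. That result is the origin of our exponent $2/3$. In our setting each evaluation is a single random sample, and repeated samples also carry information about other temperatures. Both effects have to be controlled.

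Our initial grid is a smooth form of the schedules of Bezáková et al. (2008) and Harris et al. (2026). Our second estimator combines Bennett's (1976) acceptance ratio identity with the unbiased estimator of a logarithm from a waiting time (DeGroot 1959; van Opheusden et al. 2020). Wang et al. (2026) use the latter along a cooling schedule in a quantum algorithm. Our hard instances combine separated transitions, as in Kolmogorov (2018), with the random signs of Bakhvalov (1959).

## 3 Estimating weighted sums with fewer chains

### 3.1 Tao and Scott's MCMC solution for Winnow

Chawla et al. express $W$ as a telescoping product over the learning rates $(1+1/m)^i$. They estimate each ratio with its own chain, which takes
$$r-1=\lceil\ln\alpha/\ln(1+1/m)\rceil\ge m\ln\alpha$$
chains. Tao and Scott stop as soon as the ratios found so far determine the prediction. Up to rounding, their guarantee is the following.

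**Theorem 1** (Tao and Scott 2008, Theorems 2–4) *If the ratios are obtained exactly and the margin is $\gamma$, then at most $r-1-\gamma$ of them, taken from the appropriate end, determine Winnow's prediction.*

We account for sampling error as well. Put
$$X(P)=\varpi(P)\ln\alpha,\qquad z(s)=\ln W(\alpha^s),\qquad \pi_s(P)=e^{sX(P)-z(s)}.$$
Then $\pi_s$ is the stationary distribution of the chain with learning rate $\alpha^s$. We know $z(0)=n\ln2$ and want $z(1)=\ln W$.

An *instance* is any function $\varpi:\Omega\to\{-v,\dots,u\}$. An algorithm knows $n,u,v,\alpha$ and $\theta$. It draws a *sample at* $s\in[0,1]$ by receiving $X(P)$ for an independent $P\sim\pi_s$. Its number of *chains* is the number of distinct values of $s$ it uses. This is the oracle model of Kolmogorov (2018) and Guo et al. (2026). If each of $S$ samples is only within variation distance $\delta/S$ of $\pi_s$, error probabilities change by at most $\delta$. We make no claim about mixing times.

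A *$\gamma$-test* with $K$ chains and $S$ samples is an algorithm that never exceeds these budgets and, with probability at least $3/4$, outputs 1 if $W\ge\theta$ and 0 if $W\le e^{-\gamma}\theta$. We put the gap below $\theta$ because a promotion adds less than $(\alpha-1)\theta$ to the total weight. For the usual thresholds, large margins therefore occur below $\theta$.

Throughout,
$$R=m\ln\alpha,\qquad \ell=\ln(1+R/n),\qquad \Lambda=n\ell\le R\le r-1 .$$

### 3.2 Choosing the chains

Let $g=z'$. Then $g(s)=\mathrm E_s[X]$ and $g'(s)=\mathrm{Var}_s[X]\ge0$. We have
$$
\int_0^1g'(s)\,ds\le R,\qquad \int_0^1s\,g'(s)\,ds=g(1)-z(1)+z(0)\le n. \tag{1}
$$
The first bound holds because $X$ has range at most $R$. The second integral is the relative entropy of $\pi_1$ from the uniform distribution, which is at most $n\ln2$. Convexity of $z$ also gives, for $\lambda$ of either sign,
$$
\mathrm E_s[e^{\lambda X}]=e^{z(s+\lambda)-z(s)}\le e^{\lambda g(s+\lambda)}. \tag{2}
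$$

For an integer $N\ge3\ell$, define the grid $s_i=(n/R)(e^{i\ell/N}-1)$, so that $s_0=0$ and $s_N=1$. *Cell* $i$ is $[s_{i-1},s_i]$, and its length is $h_i=(e^{\ell/N}-1)(s_{i-1}+n/R)$. Since $\ell/N\le1/3$,
$$
\frac{\ell}{N}\Big(s_{i-1}+\frac nR\Big)\le h_i\le\frac{3\ell}{2N}\Big(s_{i-1}+\frac nR\Big),
\qquad h_i\le h_{i+1}\le h_{i+2}\le2h_i. \tag{3}
$$
The *area* of an interval $[a,a+h]$ is $h\,(g(a+h)-g(a))$. If $A_i$ is the area of cell $i$, then (1) and (3) give
$$
\sum_{i=1}^NA_i\le\frac{3\ell}{2N}\int_0^1\Big(s+\frac nR\Big)g'(s)\,ds\le\frac{3\Lambda}{N}. \tag{4}
$$

We want to subdivide each cell in proportion to its area. A sample at an endpoint of the cell may have very large variance, so Table 1 uses samples one cell further out on each side. By (2), these are exponentially unlikely to understate the area by much. We write $x_+=\max\{x,0\}$.

**Table 1** Partitioning $[0,1]$ with parameter $N$

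1. Set $\tau=1+\Lambda/N^2$.
2. Draw one sample $Y_i$ at $s_i$ for each $1\le i\le N-1$.
3. Set $\hat A_i=h_i(Y_{i+1}-Y_{i-2})_+$ if $3\le i\le N-2$, and $\hat A_i=3\Lambda/N$ for the other cells.
4. Cut cell $i$ into $k_i=2+\lfloor\hat A_i/\tau\rfloor$ equal *pieces*.

Let $J=\sum_ik_i$ be the number of pieces. The areas of the pieces of cell $i$ sum to $B_i=A_i/k_i$.

**Lemma 2** *We have $\mathrm E[J]\le44N$, and $\mathrm E[e^{B_i}]\le2e^{\tau}$ for every $i$.*

*Proof* Let $3\le i\le N-2$ and $\lambda=h_i/2$. By (3), $\lambda\le h_j$ whenever $|j-i|\le2$. Put $D=Y_{i+1}-Y_{i-2}$ and $A_i^*=\sum_{|j-i|\le2}A_j$. Independence and (2) give
$$
\mathrm E[e^{\lambda D}]\le e^{\lambda(g(s_{i+2})-g(s_{i-3}))}\le e^{A_i^*},
\qquad
\mathrm E[e^{-\lambda D}]\le e^{-\lambda(g(s_i)-g(s_{i-1}))}=e^{-A_i/2}.
$$

The first inequality implies $\mathrm E[e^{\hat A_i/2}]\le2e^{A_i^*}$. Jensen's inequality then gives $\mathrm E[\hat A_i]\le2+2A_i^*$. There are at most four other cells, so by (4),
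$$\sum_i\mathrm E[\hat A_i]\le2N+(10+4)\frac{3\Lambda}N\le42N\tau .$$
Hence $\mathrm E[J]\le44N$.

The second inequality implies $\mathrm E[e^{(A_i-\hat A_i)/2}]\le1$. This also holds for the other cells, where $\hat A_i\ge A_i$ by (4). Since $k_i\ge\max\{2,\hat A_i/\tau\}$, we have $B_i\le\tau+(A_i-\hat A_i)_+/2$. The bound $e^{x_+}\le1+e^x$ completes the proof. □

### 3.3 Two unbiased estimators

Our first estimator uses one sample per piece. In each piece $[a,a+h]$, choose $U$ uniformly and draw a sample $Y$ at $U$. Let $\hat z_1$ be $z(0)$ plus the sum of the values $hY$.

**Theorem 3** *The estimator $\hat z_1$ uses at most $45N$ samples in expectation, including those of Table 1. It satisfies $\mathrm E[\hat z_1]=\ln W$ and*
$$\mathrm{Var}[\hat z_1]\le3\Big(\frac{\Lambda}{N}+\frac{\Lambda^2}{N^3}\Big).$$

*Proof* The sample bound follows from Lemma 2. Condition on the partition, and consider a piece of area $A$. Then $\mathrm E[hY]=z(a+h)-z(a)$ and
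$$\mathrm{Var}[hY]=h^2\,\mathrm E[g'(U)]+\mathrm{Var}[h\,g(U)]\le A+A^2/4 .$$
So $\hat z_1$ has conditional mean $z(1)$. Since $B_i\le A_i/2$, its conditional variance is at most
$$\sum_i(B_i+B_i^2/4)\le\sum_iA_i(1/2+B_i/8).$$
Lemma 2 and Jensen's inequality give $\mathrm E[B_i]\le\tau+1$. Therefore $\mathrm{Var}[\hat z_1]\le\tau\sum_iA_i\le3\tau\Lambda/N$. □

This estimator starts a new chain for every sample, which is wasteful at small margins. Our second estimator reuses its chains. Let $H_j=1+1/2+\dots+1/j$ and $H_0=0$. Run Table 2 independently $k$ times on each piece, and let $\hat z_2$ be $z(0)$ plus the sum of the $J$ averages.

**Table 2** Estimating $z(a+h)-z(a)$

1. Draw two samples $Y',Y''$ at $a+h/2$, and set $G=h(Y'+Y'')/2$.
2. Draw samples $Y$ at $a$, accepting each with probability $\min\{1,e^{hY-G}\}$. Let $F$ be the number rejected before the first acceptance.
3. Define $F'$ in the same way at $a+h$, with acceptance probability $\min\{1,e^{G-hY}\}$.
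4. Return $G-H_F+H_{F'}$.

**Theorem 4** *Given the partition, $\hat z_2$ has mean $\ln W$ and variance at most $4J/k$. In particular, $\mathrm{Var}[\hat z_2]\le176N/k$. In expectation it uses at most $89N$ chains and $115\,kNe^\tau$ samples.*

*Proof* Fix a piece of area $A$ and condition on $G$. Let $p$ and $p'$ be the overall acceptance probabilities in steps 2 and 3. Both $e^{z(a)}p$ and $e^{z(a+h)-G}p'$ equal
$$\sum_P\min\{e^{aX(P)},e^{(a+h)X(P)-G}\}.$$
Thus $z(a+h)-z(a)=G+\ln p-\ln p'$. From $\Pr[F\ge j]=(1-p)^j$ we get $\mathrm E[H_F]=-\ln p$ and
$$
\mathrm E[H_F^2]=\sum_{j\ge1}(1-p)^j\Big(\frac{2H_{j-1}}j+\frac1{j^2}\Big)\le\ln^2p+\frac{\pi^2}6 .
$$
The same holds for $F'$ and $p'$. For every $G$, the returned value therefore has mean $z(a+h)-z(a)$ and variance below 4. With Lemma 2, this proves the claims about mean and variance.

Only endpoints and midpoints of pieces are sampled, so there are at most $2J+1$ chains.

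It remains to count samples. By Jensen's inequality, used twice, and (2),
$$
\begin{aligned}
\ln(1/p)&\le\mathrm E_a[(G-hX)_+]=G-hg(a)+\mathrm E_a[(hX-G)_+]\\
&\le G-hg(a)+\ln\big(1+e^{hg(a+h)-G}\big).
\end{aligned}
$$
So $1/p\le e^{G-hg(a)}+e^A$, and symmetrically $1/p'\le e^{hg(a+h)-G}+e^A$. By (2), $\mathrm E[e^G]\le e^{hg(a+h)}$ and $\mathrm E[e^{-G}]\le e^{-hg(a)}$. One run of Table 2 thus uses at most $2+4e^A\le6e^A$ samples in expectation.

The function $e^x-1$ is superadditive on $[0,\infty)$, so the sum of $e^A$ over all pieces is at most $J+\sum_ie^{B_i}$. By Lemma 2, the expected total is at most $N+6k(44N+2Ne^\tau)\le115\,kNe^\tau$. □

### 3.4 Our MCMC solution

In this subsection we assume $\Lambda\ge(1+\ell)^2$. This holds, for example, whenever $n\ge8$ and $5\le R\le2^n$. All implied constants are absolute.

**Theorem 5** *For every $\gamma>0$ and $b\ge0$ there is a $\gamma$-test with $O(K_{\gamma,b}+\ell+1)$ chains and $O(e^b(S_\gamma+\ell+1))$ samples.*

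*Proof* It suffices to find an unbiased estimator $\hat z$ of $\ln W$ with variance at most $\gamma^2/32$ that meets these bounds in expectation. We then output 1 exactly when $\hat z>\ln\theta-\gamma/2$. By Chebyshev's inequality this errs with probability at most $1/8$. Stopping when either cost would exceed 16 times the bound on its expectation adds at most $1/8$.

Write $K=K_{\gamma,b}$, and note that $K\le\min\{S_\gamma,\sqrt\Lambda\}$.

If $K=(\Lambda/\gamma)^{2/3}$, then $\gamma^2=\Lambda^2/K^3\ge\Lambda/K$. Theorem 3 with $N=\lceil3\ell+192K\rceil$ gives the estimator.

Otherwise $K=\sqrt{\Lambda/(1+b)}$. Use Theorem 4 with $N=\lceil3\ell+K\rceil$ and $k=\lceil5632N/\gamma^2\rceil$. Then $\tau\le2+b$ and $N\le4\sqrt\Lambda$. The expected number of samples is $O(e^b(N+\Lambda/\gamma^2))$, as required. □

Tao and Scott's algorithm does not need to know the margin. Table 3 removes this requirement from ours by a standard doubling argument.

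**Table 3** MCMC solution for Winnow with error probability $\delta\le1/2$

For stages $j=1,2,\dots$:

1. Set $N_j=2^j\lceil3\ell\rceil$, $V_j=3(\Lambda/N_j+\Lambda^2/N_j^3)$ and $\nu_j=2\lceil4\ln(2j^2/\delta)\rceil+1$.
2. If $N_j\le\sqrt\Lambda$, compute $\nu_j$ independent copies of $\hat z_1$ with $N=N_j$.
3. At the first stage with $N_j>\sqrt\Lambda$, repeat Table 1 with $N_*=\lceil3\ell+\sqrt\Lambda\rceil$ until $J\le88N_*$, and keep this partition.
4. If $N_j>\sqrt\Lambda$, compute $\nu_j$ copies of $\hat z_2$ on the kept partition, with fresh samples and $k=\lceil352N_*/V_j\rceil$.
5. Let $\hat z$ be the median of the copies. If $|\hat z-\ln\theta|>2\sqrt{V_j}$, stop, and predict 1 exactly when $\hat z>\ln\theta$.

**Theorem 6** *Suppose the margin is $\gamma>0$, and let $L=\ln(\delta^{-1}\ln(3+S_\gamma))$. Table 3 returns Winnow's prediction with probability at least $1-\delta$. In expectation it uses $O(L(K_{\gamma,0}+\ell+1))$ chains and $O(L(S_\gamma+\ell+1))$ samples.*

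*Proof* For the analysis, generate the kept partition in advance and condition on it. The copies in stage $j$ are then independent and unbiased, with variance at most $V_j$. By Chebyshev's and Hoeffding's inequalities,
$$\Pr\big[|\hat z-\ln W|>2\sqrt{V_j}\big]\le e^{-\nu_j/8}\le\delta/(2j^2).$$
A wrong prediction requires one of these events, and their probabilities sum to less than $\delta$.

Let $j_0$ be the first stage with $4\sqrt{V_j}<\gamma$. Then $N_{j_0}=O(S_\gamma+\ell+1)$ and $j_0=O(\ln(3+S_\gamma))$, so $\nu_{j_0}=O(L)$. Each stage from $j_0$ onward stops with probability at least $3/4$, whatever the kept partition is.

Each attempt in step 3 succeeds with probability at least $1/2$. So step 3 costs $O(N_*)$ in expectation, and conditioning on its success at most doubles the sample bound of Theorem 4. A copy in step 4 therefore has expected cost $O(kN_*)=O(N_j)$, as does a copy in step 2. The expected number of samples is
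$$O\Big(\sum_j\min\{1,4^{j_0-j}\}N_j\nu_j\Big)=O(N_{j_0}\nu_{j_0}).$$

If $\gamma\ge\Lambda^{1/4}$, then $S_\gamma\le2K_{\gamma,0}$, so the bound on chains follows from the bound on samples. Otherwise $K_{\gamma,0}=\sqrt\Lambda\le S_\gamma$. In that case all executions of step 2 use $O(L\sqrt\Lambda)$ chains in expectation, and all later stages share $O(\sqrt\Lambda)$ chains. □

## 4 Lower bounds on chains and samples

We hide one sign in each cell, so that $\ln W$ is essentially determined by the sum of the signs. A chain reveals the sign in its own cell, but it reveals the other signs only very slowly.

### 4.1 The hard instances

Adding a known constant to $\varpi$ only rescales $W$, so we take $v=0$ and $u=m$. Let $M$ be the square of an even integer. In this section we set $\tau=\Lambda/(100M^2)$ and $\rho=e^{-\tau}$, and we assume
$$
M\ge C_0(1+\ell),\qquad\tau\ge C_0,\qquad0<\epsilon\le\tau. \tag{5}
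$$
Here $C_0$ is a sufficiently large constant depending only on $\alpha$. In particular $\rho\le1/8$, and $n=100\tau M^2/\ell$ is large.

Use the grid with $N=M$, and let $t_i$ be the midpoint of cell $i$. Choose an integer multiple $d_i$ of $\ln\alpha$ with $6\tau\le d_ih_i\le7\tau$. Let $\beta_i$ be an integer multiple of $\ln2$ nearest to $d_it_i$. For $\sigma\in[-1,1]^M$, define
$$\lambda_i=\beta_i-\epsilon\sigma_i,\qquad f_i(s)=e^{d_is-\lambda_i},\qquad \Sigma=\sum_i\sigma_i .$$
Since $|\lambda_i-d_it_i|\le2\tau$ and $d_ih_i/2\ge3\tau$,
$$
f_i(s)\le\rho\ \text{ for }s\le s_{i-1},\qquad f_i(s)\ge1/\rho\ \text{ for }s\ge s_i. \tag{6}
$$
Also $d_it_i\ge3\tau$, so $\tau\le\lambda_i\le\frac53d_it_i$. By (3), $h_i\ge\Lambda/(MR)$ and $t_i/h_i\le4M/(3\ell)$. Hence
$$
\sum_id_i\le0.07R,\qquad\sum_i\lambda_i\le\frac{140\,\tau M^2}{9\ell}<\frac{n\ln2}4. \tag{7}
$$

For $0\le j\le M$, let
$$a_j=e^{-(\lambda_1+\dots+\lambda_j)},\qquad x_j=\ln\alpha+d_1+\dots+d_j .$$
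For $\sigma\in\{-1,1\}^M$, assign levels $0,\dots,M$ to the terms so that exactly $\lceil2^na_j\rceil$ terms have level at least $j$. A term of level $j$ gets $X=x_j$. This is a valid instance, because $x_M\le R$ by (7) and $R\ge\Lambda\ge100\tau$. We call its weighted sum $W_\sigma$.

Put $y_j(s)=a_je^{sx_j}$, so that $y_j/y_{j-1}=f_j$, and put $\lambda_{M+1}=\infty$. Without rounding, the level of a sample at $s$ would have the distribution
$$\tilde\pi_s(j)\propto y_j(s)\,(1-e^{-\lambda_{j+1}}).$$
Finally, let $\xi=2^{1-3n/4}$ and $\Delta=3\rho\epsilon+2\xi$.

**Lemma 7** *The level of a sample at $s$ is within variation distance $2\xi$ of $\tilde\pi_s$. There is a number $\omega$, independent of $\sigma$, such that $|\ln W_\sigma-\omega-\epsilon\Sigma|\le\Delta$.*

*Proof* The unrounded size of level $j$ is $2^na_j(1-e^{-\lambda_{j+1}})$, which is at least $1/\xi$ by (7). Rounding changes it by less than 1, and so by a factor in $[1-\xi,1+\xi]$. This proves the first claim. It also shows that rounding changes $\ln W_\sigma$ by at most $2\xi$.

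The unrounded weighted sum is $2^ny_M(1)(1+T(\sigma))$, where
$$T(\sigma)=\sum_{j<M}(1-e^{-\lambda_{j+1}})\prod_{i>j}f_i(1)^{-1}.$$
Here $\ln y_M(1)$ is a constant plus $\epsilon\Sigma$. By (6), the absolute values of the partial derivatives of the $j$th summand add up to at most $\epsilon(M-j+1)\rho^{M-j}$ on $[-1,1]^M$. So
$$|T(\sigma)-T(0)|\le\epsilon\sum_{k\ge1}(k+1)\rho^k\le3\rho\epsilon .$$
Take $\omega$ to be the logarithm of the unrounded sum at $\sigma=0$. □

### 4.2 Sampling with coins

A *coin for $\sigma_i$* is a two-outcome experiment whose distribution depends on $\sigma$ only through $\sigma_i$, and in which flipping $\sigma_i$ changes the probability of each outcome by a factor of at most $e^{2\epsilon}$.

**Lemma 8** *Let $s$ lie in cell $j$. A procedure that accesses $\sigma$ only through coins can draw exactly from $\tilde\pi_s$. Its tosses consist of* central *tosses, which are coins for $\sigma_j$, and* side *tosses. Their expected numbers are at most $2$ and $10\rho$, respectively.*

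*Proof* Write $f_i=f_i(s)$. Repeat the following attempt until it accepts.

1. Make a central toss with success probability $f_j/(1+f_j)$. Go up on success and down on failure.
2. Draw $k\ge0$ with probability $(1-2\rho)(2\rho)^k$. The candidate level is $i=j+k$ when going up and $i=j-1-k$ when going down. Reject if $i\notin\{0,\dots,M\}$.
3. Going up, toss coins with success probabilities $f_l/(2\rho)$ for $j<l\le i$. Going down, use $1/(2\rho f_l)$ for $i<l<j$. Reject unless all succeed.
4. If $i<M$, then with probability $2\rho$ toss a coin with success probability $e^{-\lambda_{i+1}}/(2\rho)$, and reject if it succeeds.
5. Accept $i$.

Flipping $\sigma_j$ changes the odds of the central toss by a factor $e^{2\epsilon}$, so it is a coin. Each side toss has two possible success probabilities $p$ and $e^{-2\epsilon}p$, with $p\le1/2$ by (6). Its failure probabilities have ratio at most $2-e^{-2\epsilon}\le e^{2\epsilon}$, so it is also a coin.

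An attempt accepts level $i$ with probability
$$(1-2\rho)\,\frac{y_i(s)(1-e^{-\lambda_{i+1}})}{y_{j-1}(s)+y_j(s)},$$
which is proportional to $\tilde\pi_s(i)$. Levels $j-1$ and $j$ alone give acceptance probability at least $(1-2\rho)(1-\rho)\ge1/2$. An attempt makes one central toss and, in expectation, at most $2\rho/(1-2\rho)+2\rho\le5\rho$ side tosses. Wald's identity finishes the proof. □

**Lemma 9** *Assume (5), $\gamma\ge2^{-n/2}$ and $\epsilon\ge2\gamma/\sqrt M$. Let $\theta=e^{\omega-\Delta}$ and $\bar\epsilon=\min\{1,\epsilon\}$. For an absolute constant $c_0>0$, every $\gamma$-test with $K$ chains and $S\le2^{n/2}$ samples satisfies*
$$\bar\epsilon^{\,2}S\ge c_0M\qquad\text{and}\qquad K+\rho\,\bar\epsilon^{\,2}S\ge c_0M .$$
*This holds even if the test is required to be correct only on the instances with $\Sigma\in\{0,-\sqrt M\}$.*

*Proof* For large $C_0$ we have $6\rho\epsilon\le\epsilon\sqrt M/4$ and $4\xi\le\gamma/2\le\epsilon\sqrt M/4$. So $\epsilon\sqrt M-2\Delta\ge\gamma$. By Lemma 7, $W_\sigma\ge\theta$ when $\Sigma=0$, and $W_\sigma\le e^{-\gamma}\theta$ when $\Sigma=-\sqrt M$.

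Choose $\sigma$ uniformly from $\{-1,1\}^M$, and answer the test's queries using Lemma 8. By Lemma 7,
$$
\Pr[\text{output }0\mid\Sigma=0]+\Pr[\text{output }1\mid\Sigma=-\sqrt M]\le\tfrac12+4\xi S<0.6. \tag{8}
$$

Let the transcript record all random choices and tosses. Every toss depends on one sign, so the likelihood of the transcript factorizes. The signs therefore remain independent given the transcript.

Let $\mu_i$ be the conditional mean of $\sigma_i$. Each $\mu_i$ is a bounded martingale starting at 0, and each toss changes only one of them. Martingale increments are orthogonal, so the final values satisfy
$$
\mathrm E\Big[\Big(\sum_i\mu_i\Big)^2\Big]=\mathrm E\Big[\sum_i\mu_i^2\Big]=V,
$$
where $V$ is the expected sum of all squared increments. Since $\mu_i$ is the hyperbolic tangent of half the conditional log-odds of $\sigma_i$, a toss moves it by at most $\min\{\epsilon,2\}\le2\bar\epsilon$. Lemma 8 gives
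$$V\le4\bar\epsilon^{\,2}(2+10\rho)S\le13\,\bar\epsilon^{\,2}S .$$

We may also use a richer transcript that reveals $\sigma_j$ just before the first query in cell $j$. (Assign each grid point to one of its cells.) Independence and the identity for $V$ still hold. At most $K$ signs are revealed, and each contributes at most 1 to $V$. Central tosses now contribute nothing. For this transcript,
$$V\le K+40\rho\,\bar\epsilon^{\,2}S .$$

It remains to show that $V>\zeta M/100$ for either transcript, where $\zeta$ is the constant of Lemma 12 in the Appendix. Suppose not. Call the final transcript $\mathcal T$ *good* if $(\sum_i\mu_i)^2$ and $\sum_i\mu_i^2$ are both at most $\zeta M$. By Markov's inequality it is good with probability at least $0.98$. For $k\in\{0,-\sqrt M\}$ and any event $\mathcal E$ determined by $\mathcal T$, Lemma 12 gives
$$
\Pr[\mathcal E\mid\Sigma=k]=\mathrm E\Big[\mathbf 1_{\mathcal E}\frac{\Pr[\Sigma=k\mid\mathcal T]}{\Pr[\Sigma=k]}\Big]\ge0.9\,\Pr[\mathcal E\text{ and }\mathcal T\text{ is good}].
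$$
The left side of (8) is then at least $0.9\cdot0.98$, a contradiction. □

### 4.3 Optimality of our solution

**Theorem 10** *For every $\alpha>1$ there are constants $c,C>0$ such that the following statements hold, each for a suitable threshold $\theta$, whenever $K_{\gamma,b}\ge C(1+\ell)$ and $e^bS_\gamma\le2^{n/2}$.*

1. *Every $\gamma$-test needs at least $cS_\gamma$ samples.*
2. *Every $\gamma$-test with at most $e^bS_\gamma$ samples needs at least $cK_{\gamma,b}$ chains.*

*If $\gamma\ge\Lambda^{1/4}$, both statements hold even for tests that need only be correct on instances produced by running Winnow on monotone terms, with threshold $\theta$ and at most $m$ mistakes.*

*Proof* Let $c_1>0$ be a small constant, and take $C$ large in terms of $c_1$ and $C_0$. Let $M$ be the largest even square not exceeding $c_1K_{\gamma,b}$. Then $M\ge c_1K_{\gamma,b}/4$, and the definition of $K_{\gamma,b}$ gives
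$$
\tau\ge\frac{1+b}{100c_1^2},\qquad\tau\sqrt M\ge\frac{\gamma}{100c_1^{3/2}} .
$$
Set $\epsilon=2\gamma/\sqrt M$. If $\gamma\ge\Lambda^{1/4}$, then $\epsilon\ge2$, and we round $\epsilon$ up to a multiple of $\ln2$. In either case $\epsilon\le3\gamma/\sqrt M$ and $\bar\epsilon^{\,2}=\min\{1,4\gamma^2/M\}$. For small $c_1$, (5) holds and $\tau\ge2b$. Also $\gamma^2\ge\Lambda/S_\gamma\ge2^{-n/2}$, so Lemma 9 applies.

For statement 2, use $\Lambda=100\tau M^2$ to get
$$
\bar\epsilon^{\,2}S_\gamma\le\frac{4\Lambda}M+\Big(\frac{4\gamma^2}M\Big)^{1/3}\Big(\frac\Lambda\gamma\Big)^{2/3}\le435\,\tau M .
$$
If $S\le e^bS_\gamma$, then $\rho\bar\epsilon^{\,2}S\le435\,\tau e^{-\tau/2}M\le c_0M/2$ for small $c_1$. Lemma 9 gives $K\ge c_0M/2$.

For statement 1, the hypotheses also hold with $b=0$, so we use the construction with $b=0$. We may assume $S\le S_\gamma$. Lemma 9 gives
$$S\ge c_0\max\{M,\ M^2/(4\gamma^2)\}.$$
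If $\gamma\le\Lambda^{1/4}$, then $M=\Theta(\sqrt\Lambda)$ and $S_\gamma\le2\Lambda/\gamma^2$. Otherwise $M=\Theta((\Lambda/\gamma)^{2/3})=\Theta(S_\gamma)$. In both cases $S\ge cS_\gamma$.

Finally, let $\gamma\ge\Lambda^{1/4}$ and $\Sigma\in\{0,-\sqrt M\}$. Every $\lambda_i$ is now a positive multiple of $\ln2$. Hence $2^na_j=2^{n_j}$ for integers $n=n_0>\dots>n_M>0$. Let $\mathbf e_j$ be the example whose first $n_j$ attributes are 1 and whose other attributes are 0. It satisfies exactly $2^{n_j}$ monotone terms, and these sets of terms are nested.

Present $\mathbf e_j$ exactly $d_j/\ln\alpha$ times for $j=1,\dots,M$, and then present $\mathbf e_0$ once. Label all examples positive. If each one causes a promotion, then a further presentation of $\mathbf e_0$ gives our instance for $\sigma$.

For large $C_0$ we have $2\Delta<\ln\alpha$, so Lemma 7 gives $W_\sigma\le e^{2\Delta}\theta<\alpha\theta$. Before the last promotion, the total weight is therefore always at most $W_\sigma/\alpha<\theta$. By induction, Winnow predicts 0 on every example and does make all these promotions. Their number is $x_M/\ln\alpha\le m$, which does not depend on $\sigma$. □

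Theorems 5 and 10 show that the problem changes character at $\gamma=\Lambda^{1/4}$. Below this margin, a sample-optimal test needs about $\sqrt\Lambda$ chains and must sample them repeatedly. Above it, about $(\Lambda/\gamma)^{2/3}$ chains with one sample each are optimal.

## 5 Other extensions

### 5.1 Non-adaptive algorithms

A test is *non-adaptive* if it chooses all its queries, possibly at random, before seeing any sample. Guo et al. (2026) showed that non-adaptive algorithms are optimal for small errors when $\log\bar h\le q$. At large margins they are not.

**Theorem 11** *For every $\alpha>1$ there is a constant $C$ such that, if $\Lambda\ge C$ and $\ln\Lambda\le\gamma\le\Lambda/(C(1+\ell))$, then the optimal number of samples of a non-adaptive $\gamma$-test, for the worst threshold, is $\Theta(\Lambda/\gamma)$.*

*Proof* For the upper bound, skip Table 1 and use the $N=\lceil200\Lambda/\gamma\rceil$ cells as the pieces of $\hat z_1$. By (4) and the proof of Theorem 3, the variance is at most $3\Lambda/N+(3\Lambda/N)^2/4\le\gamma^2/32$.

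For the lower bound, use the grid with $N=\lfloor\Lambda/(100\gamma)\rfloor\ge3\ell$, and suppose the test draws $S\le N/10$ samples. Some cell $i$, with midpoint $t$, has its interior queried with probability at most $1/10$. Choose a multiple $d$ of $\ln\alpha$ with $6\gamma\le dh_i\le7\gamma$. Let $\lambda$ be the multiple of $\ln2$ nearest to $dt-\gamma$ for one instance, and nearest to $dt+\gamma$ for the other.

As in (7), $d\le R$ and $0<\lambda<n\ln2$. So we may give $2^ne^{-\lambda}$ terms the value $X=d$ and the rest $X=0$. Then
$$W(\alpha^s)=2^n(1-e^{-\lambda}+e^{ds-\lambda}).$$
In both instances, $ds-\lambda\le-\gamma$ for $s\le s_{i-1}$ and $ds-\lambda\ge\gamma$ for $s\ge s_i$. Outside the interior of the cell, their sample distributions are therefore within variation distance $e^{-\gamma}\le1/\Lambda$. The two distributions of the test's output differ by at most $1/10+S/\Lambda<1/2$.

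However, the two weighted sums have ratio at least $e^{2\gamma}/4\ge e^\gamma$. Taking $\theta$ to be the larger sum gives a contradiction. □

At $\gamma=\Lambda^{1/4}$, one round of sampling thus needs $\Theta(\Lambda^{3/4})$ samples. The two rounds of Theorem 3 need only $O(\Lambda^{1/2})$.

### 5.2 General Gibbs distributions

The proofs in Sect. 3 use $n$ and $R$ only through (1). Consider any Gibbs family with energy $\mathcal H\ge0$ on a parameter interval $[\beta_{\min},\beta_{\max}]$ of finite length $B$. Suppose its partition ratio $Q$ satisfies $\ln Q\le q$ and its mean energy at $\beta_{\max}$ is at most $\bar h$.

Take $X=-B\mathcal H$, and let $\pi_s$ be the Gibbs distribution at $\beta_{\max}-sB$. Then $-B\bar h\le g\le0$ and $z(0)-z(1)=\ln Q$. So (1) holds with $n=q$ and $R=B\bar h$. Our upper bounds therefore apply to estimating $\ln Q$ to any additive error $\gamma$, with $\Lambda=q\ln(1+B\bar h/q)$.

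## 6 Conclusions and future work

We replaced Tao and Scott's bound of $r-1-\gamma$ chains by a bound of order $\min\{\sqrt\Lambda,(\Lambda/\gamma)^{2/3}\}$, with $\Lambda\le r-1$. The same algorithm uses the optimal number of samples. Multiplying the number of samples by $e^b$ divides the square-root term by about $\sqrt{1+b}$, and no larger saving is possible.

Several questions remain. We have not determined the exact rate when $K_{\gamma,b}=O(1+\ell)$. For $\gamma<\Lambda^{1/4}$, our hard instances are integer-valued functions that need not come from a run of Winnow. Our lower bounds also do not cover algorithms that inspect the sampled terms or the training examples. Finally, we have run no experiments, and the practical gain will depend on the constants and on mixing times.

## Appendix: How much can small biases change a sum of signs?

The following is a form of the classical local limit theorem. We include the short proof.

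**Lemma 12** *There are constants $\zeta>0$ and $M_0$ with the following property. Let $M\ge M_0$ be an even square, and let $\Sigma$ be a sum of $M$ independent signs with means $\mu_i$. If $(\sum_i\mu_i)^2\le\zeta M$ and $\sum_i\mu_i^2\le\zeta M$, then for $k\in\{0,-\sqrt M\}$ the probability $\Pr[\Sigma=k]$ is at least $0.9$ times its value for uniform signs.*

*Proof* Otherwise there is a sequence of counterexamples with $M\to\infty$, with $(\sum_i\mu_i)^2$ and $\sum_i\mu_i^2$ both $o(M)$, and with $\kappa=k/\sqrt M$ fixed. Let $\phi$ be the characteristic function of $\Sigma/\sqrt M$. By the central limit theorem for bounded independent summands, $\phi(t)\to e^{-t^2/2}$.

Once $\sum_i\mu_i^2\le M/2$, we have for $|t|\le\pi\sqrt M/2$ that
$$|\phi(t)|^2=\prod_i\Big(1-(1-\mu_i^2)\sin^2\frac t{\sqrt M}\Big)\le e^{-2t^2/\pi^2}.$$
Since $\Sigma-k$ is always even, Fourier inversion and dominated convergence give
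$$\sqrt M\,\Pr[\Sigma=k]=\frac1\pi\int_{|t|\le\pi\sqrt M/2}\phi(t)e^{-\mathrm i\kappa t}\,dt\ \longrightarrow\ \sqrt{2/\pi}\;e^{-\kappa^2/2}.$$
The same positive limit holds for uniform signs. The ratio of the two probabilities tends to 1, a contradiction. □
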